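\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Predictable Variation Determines the Regret of\\ Time-Varying Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time-varying Bayesian optimization when the unknown function evolves as an arbitrary stochastic process in an RKHS. Variation budgets charge for every change of the function. We show that it suffices to charge for the conditional mean of each change. The resulting \emph{predictable variation} $V_T$ is at most the expected usual variation, vanishes for martingales, and stays bounded for diffusion-driven environments, whose usual variation grows like $\sqrt T$. For every H\"older continuous kernel and every $V_T\ge1$, we determine the minimax dynamic regret up to logarithmic factors. It is the same as for a deterministic environment with sup-norm variation $V_T$, and one algorithm attains it without knowing $V_T$ or the law of the environment. For the squared exponential kernel the rate is $(1+V_T)^{1/3}T^{2/3}$ for all $V_T\ge 0$. When the law is known, plain Thompson sampling attains this rate under every prior. The frequentist variation-budget model and the Bayesian Gauss--Markov model are both special cases.
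\end{abstract}

\section{Introduction}
In time-varying Bayesian optimization, a learner picks a point $x_t$ in each round and sees a noisy value of an unknown function $f_t$. It competes with an oracle that maximizes every $f_t$. Setting prices in a moving market and steering a beam in a fading channel are typical uses. The theory has grown under two different models. In the frequentist model of Zhou and Shroff~\cite{zhou}, the functions are arbitrary elements of an RKHS ball and $\sum_t\|f_{t+1}-f_t\|_\Hk\le P_T$. In the Bayesian model of Bogunovic, Scarlett and Cevher~\cite{bog}, they form a Gauss--Markov process with forgetting rate $\epsilon$.

For the first model, \cite{zhou} proved the regret bound $\widetilde O(\gamma_T^{7/8}(1+P_T)^{1/4}T^{3/4})$, where $\gamma_T$ is the maximum information gain. Hong, Li and Tewari~\cite{hong} improved the drift term to $\widetilde O(\gamma_T^{1/3}P_T^{1/3}T^{2/3})$, with a budget that may be unknown and measured in the sup norm. For sup-norm budgets, lower bounds appear in~\cite{cai,iwa}, and~\cite{iwa} matches them for the squared exponential (SE) and Mat\'ern kernels when the budget is known. For the second model with the SE kernel, \cite{bog} obtained average regret $\widetilde O(\epsilon^{1/6})$, and Mandl and Kekkonen~\cite{mandl} recently obtained $\widetilde O(\epsilon^{1/4})$.

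Neither line of work handles random environments in general. Markets and channels are commonly modeled by diffusions. A diffusion observed at $T$ equally spaced times has variation of order $\sqrt T$, so the bounds of~\cite{zhou} and~\cite{hong} become $T^{7/8}$ and $T^{5/6}$. Using H\"older continuity in time gives $T^{3/4}$, even with finitely many arms~\cite{suk}. The Bayesian analyses above need the environment to be Gaussian with a known law.

The results of~\cite{zhou} were presented as a complement to those of~\cite{bog}. We show that one quantity governs both models, and the environments between them:
\begin{equation}\label{eq:V}
V_T:=\sum_{t=1}^{T-1}\E\,\big\|\E[f_{t+1}\mid\G_t]-f_t\big\|_\infty ,
\end{equation}
where $\G_t$ is the past of the environment. This is the mean variation from the theory of quasimartingales~\cite{rao}. It ignores the martingale part of the drift, however large its variation. Our contributions are as follows.
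\begin{itemize}
\item We give an algorithm that knows neither $V_T$ nor the law of the environment, and whose regret is that of the best known-budget methods \emph{with $V_T$ in place of the budget} (Theorem~\ref{thm:up}). For every kernel and $V_T\ge1$, this is optimal up to logarithms (Theorem~\ref{thm:low}).
\item For the SE kernel, diffusion-driven environments therefore have regret $\widetilde O(T^{2/3})$. This is optimal for each individual nondegenerate Brownian environment, even for a learner who knows its law (Theorem~\ref{thm:inst}).
\item For finite-rank and SE kernels, Thompson sampling has Bayesian regret $\widetilde O((1+V_T)^{1/3}T^{2/3})$ under every prior, with no restarts, window or tuning (Theorem~\ref{thm:ts}).
\end{itemize}

The reason behind these results is convexity. Martingale increments can only raise the expected maximum of $f_t$, and the loss from using an outdated maximizer is exactly that rise. Since the maximum is bounded, so is the total rise.

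The closest earlier ideas are the following. Slivkins and Upfal~\cite{slivkins} treat finitely many independent Brownian arms through their stationary law. Suk and Kpotufe~\cite{sukk} count only significant changes of the best among finitely many arms. Min and Russo~\cite{min} bound the regret of Thompson sampling by the entropy rate of the optimal action, which is not small when the maximizer moves continuously. Liu, Kuang and Van Roy~\cite{liu} show that Thompson sampling can fail when information is short-lived. To our knowledge, no earlier regret bound is in terms of~\eqref{eq:V}. We credit the tools we borrow where they are used.

\section{Problem Statement and Preliminaries}
The domain $\X\subset\mathbb R^d$ is compact and the horizon $T\ge3$ is known. The environment is a sequence of random continuous functions $f_1,\dots,f_T$ adapted to a filtration $(\G_t)$. It does not react to the learner, whose internal randomness is independent of $\G_T$. In round $t$ the learner chooses $x_t\in\X$ and observes
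\[
y_t=f_t(x_t)+\eta_t .
\]
Given $\G_T$ and everything that precedes it in the interaction, $\eta_t$ has mean zero and is $R$-sub-Gaussian. Let $\F_t$ be the learner's history after round $t$, let $x_t^*$ be a $\G_t$-measurable maximizer of $f_t$, and let $f_t^*=f_t(x_t^*)$. The dynamic regret is
\[
\Reg(T)=\sum_{t=1}^T\big(f_t^*-f_t(x_t)\big).
\]

\textbf{Regularity Assumptions.} The kernel $k$ has RKHS $\Hk$ and satisfies $k(x,x)\le1$. Its feature map $\varphi(x)=k(\cdot,x)\in\Hk$ is non-constant and H\"older continuous. This covers the linear, SE and Mat\'ern kernels. It gives a finite set $\mathcal D\subset\X$ such that $\varphi(\mathcal D)$ is a $1/T$-net of $\varphi(\X)$ and $\ell:=1+\ln|\mathcal D|=O(\ln T)$. We assume that there are $\G_t$-measurable functions $F_t$ with
\begin{equation}\label{eq:reg}
\|F_t\|_\Hk\le B,\qquad \E\|f_t-F_t\|_\infty\le B/T^{2}.
\end{equation}
The usual assumption is the case $F_t=f_t$. The slack lets us include Gaussian process samples.

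\textbf{Time-varying Assumptions.} We make none. Our bounds depend on the value of~\eqref{eq:V}. Four examples will be used.
\begin{itemize}
\item[(E1)] \emph{Variation budgets.} For a deterministic sequence, $V_T=\sum_t\|f_{t+1}-f_t\|_\infty\le P_T$.
\item[(E2)] \emph{Martingales.} Here $V_T=0$.
\item[(E3)] \emph{Diffusions.} Let $f_t=\Gamma(\cdot,X_{t/T})$, where $X$ is an It\^o process in $\mathbb R^n$ with bounded coefficients and $\Gamma(x,w)$ has bounded continuous first and second derivatives in $w$. By It\^o's formula each term of~\eqref{eq:V} is $O(1/T)$, so $V_T=O(1)$.
\item[(E4)] \emph{The Gauss--Markov model}~\cite{bog}. Let $f_{t+1}=\sqrt{1-\epsilon}f_t+\sqrt\epsilon\,g_{t+1}$, where $f_1,g_2,g_3,\dots$ are independent draws from $\mathcal{GP}(0,k)$. Then $V_T\le\epsilon T\,\E\|f_1\|_\infty$, whereas the usual variation is of order $\sqrt\epsilon\,T$.
\end{itemize}

\textbf{Information Gain.} Let $\gamma_H=\max_{x_1,\dots,x_H\in\X}\frac12\ln\det\big(I+[k(x_i,x_j)]_{i,j}\big)$. It is nondecreasing, and $0<\gamma_H\le H$. It is polylogarithmic in $H$ for the linear and SE kernels, and of order $H^{d/(2\nu+d)}$ for the Mat\'ern-$\nu$ kernel on $[0,1]^d$ (see~\cite[Table~1]{ma}). Our rates are expressed through
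\[
\Phi_V(H)=T\sqrt{\gamma_H/H}+H(1+V),\qquad U_T(V)=\min_{H\in\{1,\dots,T\}}\Phi_V(H).
\]
For a probability measure $p$ on $\X$, write $\Sigma_p=\int\varphi(x)\otimes\varphi(x)\,p(dx)$ and $\ip ph=\int h\,dp$. Write $\osc_Yh=\sup_Yh-\inf_Yh$. The notation $\widetilde O$ hides powers of $\ln T$.

\section{Main Results}
\subsection{Algorithms}
We first turn each observation into one bit. Put $M=B+2R\sqrt{\ln T}$, let $\bar y_t$ be $y_t/M$ clipped to $[-1,1]$, and draw $b_t\in\{\pm1\}$ with mean $\bar y_t$. An \emph{$H$-block} is a set of rounds $\{jH+1,\dots,(j+1)H\}\cap[1,T]$.

Algorithm~1 restarts an adversarial bandit method, as in~\cite{bgz}. The method is the kernelized exponential weights of~\cite{zhang,iwadv}. We replace the exponential by Catoni's quadratic~\cite{catoni}, which removes the need for forced exploration.

\medskip\noindent\textbf{Algorithm 1: Base$(H)$.} Set $g_H=1+5\gamma_H$, $\lambda=\ell/H$ and $\alpha=\frac13\sqrt{\lambda/g_H}$. At the start of each $H$-block, reset $p$ to the uniform law on $\mathcal D$. When asked to play in round $t$:
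\begin{enumerate}
\item Draw $x_t\sim p$ and receive $b_t$.
\item With $A=(\Sigma_p+\lambda I)^{-1}$ and $u(x)=\ip{\varphi(x)}{A\varphi(x)}$, put $z_t(x)=\alpha b_t\ip{\varphi(x)}{A\varphi(x_t)}+3\alpha^2u(x)$.
\item Multiply each $p(x)$ by $1+z_t(x)+z_t(x)^2/2$ and renormalize.
\end{enumerate}
\medskip

The inner products need only the kernel matrix of $\mathcal D$. It remains to choose $H$. Restarting whenever a change is detected, as in~\cite{hong,wei}, does not separate martingale changes from predictable ones. Bandit-over-bandit~\cite{cheung} learns $H$ from the rewards, but adds a term of order $T^{3/4}$. Algorithm~2 follows that scheme, except that it compares two periods by random interleaving~\cite{radlinski} and uses the log-barrier update of~\cite{foster,corral}. Interleaving cancels the unknown optimal value, so the variance of a comparison is controlled by the regret itself.

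\medskip\noindent\textbf{Algorithm 2: Paired restarts.} Let $L$ minimize $\Phi_0$ over the powers of two in $[1,T]$. Let $H_1,\dots,H_K$ be the powers of two in $[1,L]$, let $\kappa=1/(16L)$, and let $q$ be uniform on $\{1,\dots,K\}$. In each $L$-block:
\begin{enumerate}
\item Draw $I,J$ independently from $q$. Start fresh copies of Base$(H_I)$ and Base$(H_J)$.
\item In each round draw a fair sign $s_t$. The first copy plays if $s_t=-1$, and the second plays if $s_t=1$. A copy sees only its own bits.
\item With $Z=\sum_ts_tb_t$, replace $q$ by the probability vector $q'$ minimizing $\kappa Zq'_I/q_I+\mathcal B(q',q)$, where $\mathcal B(q',q)=\sum_i\big(q_i'/q_i-1-\ln(q_i'/q_i)\big)$.
\end{enumerate}
\medskip

If the laws of the environment and the noise are known, one can instead use \emph{Thompson sampling}, which draws $x_t$ from the law of $x_t^*$ given $\F_{t-1}$.

\subsection{Regret Bounds}
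\begin{thm}\label{thm:up}
There is a constant $C$, depending only on $k$ and $\X$, such that in every environment satisfying~\eqref{eq:reg}, Algorithm~2 has
\[
\E\Reg(T)\le C(1+B+R)(\ln T)^{5/2}\,U_T(V_T).
\]
\end{thm}

In the next two theorems the noise is i.i.d.\ $\mathcal N(0,R^2)$ with $R>0$, and the constants depend on neither $T$, $V$ nor the policy.

\begin{thm}\label{thm:low}
For every policy the following hold.
\begin{itemize}
\item[(a)] For each $V\in[1,T]$ there is a deterministic environment with $\|f_t\|_\Hk\le B$, $V_T\le V$ and $\E\Reg(T)=\Omega\big(U_T(V)/\sqrt{\ln T}\big)$.
\item[(b)] There is a martingale environment with $\|f_t\|_\Hk\le B$ and $\E\Reg(T)=\Omega(T^{2/3})$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:inst}
Let $\X=[0,1]^d$ and $f_t=\Gamma(\cdot,W_{t/T})$, where $\Gamma$ is $C^2$ and $W$ is a standard Brownian motion in $\mathbb R^n$. Suppose that for some $c_0>0$ and every $w$ in some open ball:
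\begin{itemize}
\item[(i)] there is an interior point $z(w)$ with $\Gamma(z(w),w)-\Gamma(x,w)\ge c_0|x-z(w)|^2$ for all $x$;
\item[(ii)] there is a unit direction $v$ in the $w$ variable with $\partial_v\Gamma=0$ and $|\partial_v\nabla_x\Gamma|\ge c_0$ at $(z(w),w)$.
\end{itemize}
Then every policy, even one that knows $\Gamma$, has $\E\Reg(T)=\Omega(T^{2/3})$ as $T\to\infty$.
\end{thm}

Condition (ii) says that the peak can move without changing height to first order. An example is the wandering beam $\Gamma(x,w)=k_{\rm SE}(x,z(w))$ with $z_i(w)=\frac12+\frac14\sin w_i$, which also satisfies (E3) and~\eqref{eq:reg}.

\begin{thm}\label{thm:ts}
Let the noise be i.i.d.\ and independent of the environment. In place of~\eqref{eq:reg}, suppose that there are a $D$-dimensional space $E$ of continuous functions and $\G_t$-measurable $F_t\in E$ with $\|F_t\|_\infty\le B$ and $\E\|f_t-F_t\|_\infty\le B/T^2$. Then Thompson sampling has
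\[
\E\Reg(T)\le C(1+B+R)\,D(\ln T)^2\,(1+V_T)^{1/3}T^{2/3}
\]
for an absolute constant $C$.
\end{thm}

\begin{cor}\label{cor}
For the SE kernel, both Algorithm~2 and Thompson sampling (with noise as in Theorem~\ref{thm:ts}) have expected regret $\widetilde O((1+V_T)^{1/3}T^{2/3})$ whenever $\|f_t\|_\Hk\le B$. In particular, it is $\widetilde O(T^{2/3})$ in (E2) and (E3). In (E4) it is $\widetilde O(T^{2/3}+\epsilon^{1/3}T)$, with Algorithm~2 run with a polylogarithmic $B$.
\end{cor}

\noindent\textbf{Remark.}
(1) By Theorems~\ref{thm:up} and~\ref{thm:low}(a), for every kernel and $1\le V\le T$, the minimax regret over $\{V_T\le V\}$ is $U_T(V)$ up to logarithms, and deterministic environments are already worst possible. For Mat\'ern kernels this is $V^{\nu/(3\nu+d)}T^{(2\nu+d)/(3\nu+d)}$, which~\cite{iwa} attained for deterministic drift with $V$ known.
(2) When $\gamma_T$ is polylogarithmic, Theorem~\ref{thm:low}(b) extends optimality to $0\le V<1$.
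(3) For $\epsilon=T^{-a}$ with $0<a\le1$, Corollary~\ref{cor} improves the exponent $1/4$ of~\cite{mandl} to $1/3$, and Algorithm~2 does not need $\epsilon$.
(4) A Kalman filter tracks a random walk with steps of size $T^{-1/2}$ only to within order $T^{-1/4}$. So in (E3) the regret per round, $T^{-1/3}$, can be smaller than the error with which $f_t(x_t)$ can be known. This is why we do not sum confidence widths as in~\cite{zhou,bog}.
(5) Our bounds hold in expectation, while those of~\cite{zhou} hold with high probability.

\section{Proofs of Theorems}
Below, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Normalization}
For the two upper bounds we divide all functions by $M$ and put $\zeta_t=\|f_t-F_t\|_\infty$. Then $F_t$ has norm at most $1$ and $\E\zeta_t\le T^{-2}$. Replacing $f$ by $F$ changes the expected regret and the predictable variation by at most $2/T$. In particular, $F$ has predictable variation at most $V':=1+V_T/M$.

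The sub-Gaussian tail gives $\E(|\eta_t|-2R\sqrt{\ln T})_+\le RT^{-2}/\sqrt{\ln T}\le MT^{-2}$. Since clipping is $1$-Lipschitz,
\begin{equation}\label{eq:clip}
\big|\E[\bar y_t\mid\G_T,\F_{t-1},x_t]-F_t(x_t)\big|\le\zeta_t+T^{-2}.
\end{equation}

We will also use the following known relation between effective dimension and information gain. Determinants on $\Hk$ are Fredholm determinants.

\begin{claim}\label{clm:dim}
For every $p$, $\ \tr\big(\Sigma_p(\Sigma_p+I/H)^{-1}\big)\le\ln\det(I+H\Sigma_p)\le5\gamma_H$.
\end{claim}
\begin{proof}
The first inequality is $a/(1+a)\le\ln(1+a)$ for each eigenvalue. For the second, start from $G_0=I$. Let $x_j$ maximize $\ip{\varphi(x)}{G_{j-1}^{-1}\varphi(x)}$, call the maximum $a_j\le1$, and set $G_j=G_{j-1}+\varphi(x_j)\otimes\varphi(x_j)$. Then $\sum_{j\le H}\ln(1+a_j)=\ln\det G_H\le2\gamma_H$, so $H\tr(G_H^{-1}\Sigma_p)\le\sum_ja_j\le3\gamma_H$. By monotonicity and concavity,
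\[
\ln\det(I+H\Sigma_p)\le\ln\det(G_H+H\Sigma_p)\le\ln\det G_H+H\tr(G_H^{-1}\Sigma_p)\le5\gamma_H.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
Algorithm~2 sees only the bits. By~\eqref{eq:clip}, its run can be coupled with a run in which $b_t$ has conditional mean exactly $F_t(x_t)$, so that the two differ with probability at most $1/T$. This changes the expected regret against $F$ by at most $2$. We may therefore assume that $\|f_t\|_\Hk\le1$, that $b_t$ has conditional mean $f_t(x_t)$, and that the predictable variation is at most $V'$.

Define the cost of committing to one point in each $H$-block,
\[
S_H=\sum_{H\text{-blocks }\mathcal I}\Big(\sum_{t\in\mathcal I}f_t^*-\max_x\sum_{t\in\mathcal I}f_t(x)\Big).
\]
The proof has three steps. Only the second uses the kernel.

\begin{lemma}\label{lem:lag}
$\E S_H\le H(2+V')$.
\end{lemma}

\begin{lemma}\label{lem:base}
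Fix the functions $f_t$, a subset $\mathcal J$ of an $H$-block, and $x\in\X$. If Base$(H)$ plays in the rounds $\mathcal J$, then
$\E\sum_{t\in\mathcal J}(f_t(x)-f_t(x_t))\le8\sqrt{\ell g_HH}$.
\end{lemma}

\begin{lemma}\label{lem:master}
Fix the functions $f_t$. For each $H\in\{H_1,\dots,H_K\}$, Algorithm~2 has
\[
\E\Reg(T)\le2S_H+32\lceil T/H\rceil\sqrt{\ell g_HH}+64KL\ln T+T/L+4 .
\]
\end{lemma}

Write $V=V_T$. Rounding $H$ down to a power of two multiplies $\Phi_V(H)$ by at most $\sqrt2$. For a power of two $H\in(L,T]$ we have $\Phi_V(L)=\Phi_0(L)+LV\le\Phi_0(H)+HV=\Phi_V(H)$. Hence some candidate $H$ has $\Phi_V(H)\le\sqrt2\,U_T(V)$, and also $\Phi_0(L)\le\sqrt2\,U_T(V)$.

Apply Lemma~\ref{lem:master} with this $H$, average over the environment, and use Lemma~\ref{lem:lag}. Since $\gamma_1>0$, we have $g_H\le C\gamma_H$ and $L+T/L\le C\Phi_0(L)$. Moreover $\ell,K\le C\ln T$. In the original units this gives
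\[
\E\Reg(T)\le2HV+CM(\ln T)^2U_T(V),
\]
and the theorem follows because $HV\le\Phi_V(H)$.\hfill$\square$

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
Let $v_t$ be the $t$-th term of~\eqref{eq:V} and put $A_t=\E f_t^*+\sum_{j<t}v_j$. For $s\le j$ the point $x_s^*$ is $\G_j$-measurable, so $\E f_{j+1}(x_s^*)\ge\E f_j(x_s^*)-v_j$. Summing over $s\le j<t$ gives
\[
0\le\E\big[f_t^*-f_t(x_s^*)\big]\le A_t-A_s .
\]
In particular, $A_t$ is nondecreasing. In a block $\{s,\dots,s'\}$, the choice $x=x_s^*$ shows that the block contributes at most $H(A_{s'}-A_s)$ to $\E S_H$. The blocks are disjoint, so $\E S_H\le H(A_T-A_1)\le H(2+V')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Condition on the past and let $\hat f(x)=b_t\ip{\varphi(x)}{A\varphi(x_t)}$. Then
\[
\E\hat f(x)=f_t(x)-\lambda\ip{\varphi(x)}{Af_t},\qquad \E\hat f(x)^2=\ip{\varphi(x)}{A\Sigma_pA\varphi(x)}\le u(x).
\]
The bias is at most $\sqrt{\lambda u(x)}$ in absolute value, and $\alpha\sqrt{\lambda u}\le\alpha^2u+\lambda/4$. Since $u\le1/\lambda$, we have $9\alpha^2u\le1$, so $\frac12\E z_t^2\le\alpha^2u+9\alpha^4u^2\le2\alpha^2u$. Therefore, pointwise on $\mathcal D$,
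\begin{equation}\label{eq:z}
\E[z_t-z_t^2/2]\ge\alpha f_t-\lambda/4,\qquad \E[z_t+z_t^2/2]\le\alpha f_t+6\alpha^2u+\lambda/4 .
\end{equation}
The function $\psi(z)=1+z+z^2/2$ is positive and $\psi(z)\psi(-z)\ge1$. Hence $\ln\psi(z)\ge-\ln\psi(-z)\ge z-z^2/2$. Let $p_t$ be the law used in round $t$. The final weight of any $x\in\mathcal D$ is at most one, which gives
\[
\sum_{t\in\mathcal J}\big(z_t(x)-z_t(x)^2/2\big)\le\ln|\mathcal D|+\sum_{t\in\mathcal J}\ip{p_t}{z_t+z_t^2/2}.
\]
Claim~\ref{clm:dim} and $\lambda\ge1/H$ give $\ip pu\le g_H$. By~\eqref{eq:z}, the expected regret against $x$ is at most
\[
\big(\ell+H\lambda/2+6\alpha^2g_HH\big)/\alpha=\tfrac{13}2\sqrt{\ell g_HH}.
\]
Passing from $\mathcal D$ to $\X$ adds at most $H/T\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Put $\Delta_t=f_t^*-f_t(x_t)\in[0,2]$. For an $L$-block $e$, let $c_e(i)\in[0,|e|]$ be the expected sum of $\Delta_t$ over the rounds given to a copy of Base$(H_i)$. A copy starts afresh, plays on a uniformly random subset of $e$, and sees only its own bits. So $c_e(i)$ depends neither on the past nor on the other copy.

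In each $H_i$-block, apply Lemma~\ref{lem:base} conditionally on the signs, with $x$ the best point of the whole block. Each round goes to the copy with probability $1/2$, so
\begin{equation}\label{eq:c}
\sum_ec_e(i)\le\tfrac12S_{H_i}+8\lceil T/H_i\rceil\sqrt{\ell g_{H_i}H_i}.
\end{equation}
If $q^e$ is the vector used in block $e$, then $\E\Reg(T)=2\,\E\sum_e\ip{q^e}{c_e}$.

\emph{Moments of a comparison.} Write
\[
Z_e=\sum_{t\in e}s_t\big(f_t^*+b_t-f_t(x_t)\big)-\sum_{t\in e}s_t\Delta_t .
\]
The first sum consists of martingale differences with second moments at most $2$. The second is at most $\sum_{t\in e}\Delta_t\le2L$ in absolute value. Thus, given the past, $\E[Z_e\mid I,J]=c_e(I)-c_e(J)$, and
\begin{equation}\label{eq:Z}
\sum_e\E Z_e^2\le4T+4L\,\E\Reg(T).
\end{equation}
The estimate $\hat c_e(i)=Z_e\mathbf 1\{I=i\}/q^e_i$ has conditional mean $c_e(i)-\ip{q^e}{c_e}$.

\emph{The update.} Let $q'$ be the update of $q$, let $\pi$ be a positive probability vector, and put $a=\kappa Z\in[-\frac1{16},\frac1{16}]$. The optimality condition for $q'$ gives
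\[
\kappa\ip{q'-\pi}{\hat c}=\mathcal B(\pi,q)-\mathcal B(\pi,q')-\mathcal B(q',q).
\]
Keeping only the $I$-th term of $\mathcal B(q',q)$, we also have
\[
\kappa\ip{q-q'}{\hat c}-\mathcal B(q',q)\le\sup_{r>0}\big\{a(1-r)-(r-1-\ln r)\big\}=a-\ln(1+a)\le a^2 .
\]
Add these two relations, sum over $e$, and take expectations. The constant shift in the mean of $\hat c_e$ cancels, so
\[
\E\sum_e\ip{q^e-\pi}{c_e}\le\mathcal B(\pi,q^1)/\kappa+\kappa\sum_e\E Z_e^2 .
\]
Let $\pi$ be the point mass at $i$ mixed with the uniform vector $q^1$ at weight $1/T$. Then $\mathcal B(\pi,q^1)\le K\ln T$ and $\sum_e\ip\pi{c_e}\le\sum_ec_e(i)+1$. By~\eqref{eq:Z},
\[
\tfrac12\E\Reg(T)\le\sum_ec_e(i)+1+16KL\ln T+\frac T{4L}+\tfrac14\E\Reg(T).
\]
Rearranging and using~\eqref{eq:c} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
Fix a non-constant $h_0\in\Hk$ of norm one, and put $c_1=\min\{\frac12,\osc_\X h_0\}$. Call a random function $h$ \emph{$(H,a)$-hard} if, almost surely and for all $x$,
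\[
\|h\|_\Hk\le1,\qquad\|h\|_\infty\le a,\qquad\osc_\X h\ge c_1a,\qquad\E h(x)^2\le1/H .
\]
For example, $h_0/\sqrt H$ is $(H,H^{-1/2})$-hard. The next lemma uses the design-based construction of Ma and Scarlett~\cite{ma}.

\begin{lemma}\label{lem:hard}
For every $H$ there is an $(H,a)$-hard function with $c\sqrt{\gamma_H/(H\ln(eH))}\le a\le C\sqrt{\gamma_H/H}$. Moreover, let $h$ be any $(H,a)$-hard function and let $\beta\le c_1R/4$. Against the fixed function $f=\pm\beta h$ with an independent fair sign, every policy has expected regret at least $c_1\beta aH/4$ in $H$ rounds.
\end{lemma}

(a) Let $H$ be the least positive integer with $T\sqrt{\gamma_H/H}\le HV$. It is at most $T$ because $V\ge1$. Use an independent copy of $\pm\beta h$ in each complete $H$-block, and keep the last copy in any remaining rounds. Every realization has sup-norm variation at most $2\beta aT/H\le C\beta V$. This is at most $V$ for a small constant $\beta\le B$. By Lemma~\ref{lem:hard}, the average regret is $\Omega(T\sqrt{\gamma_H/(H\ln T)})$, so some realization has at least this regret.

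It remains to compare with $U_T(V)\le\Phi_V(H)\le3HV$. If $H\ge2$, minimality gives $HV\le2(H-1)V\le2\sqrt2\,T\sqrt{\gamma_H/H}$. If $H=1$, then $HV\le T\le CT\sqrt{\gamma_1}$. This proves (a).

(b) Let $H=\lceil T^{2/3}\rceil$, $\beta=\min\{B/2,c_1R/4\}$ and $\theta=\beta/\sqrt H$. Start from $\sigma\theta h_0$ with a fair sign $\sigma$, and stay constant within $H$-blocks. At the end of a block, jump to $\sigma Bh_0$ with probability $\theta/B$ and remain there forever. Otherwise draw a new fair sign. The conditional mean of the next function is $\sigma\theta h_0$, so this is a martingale. The jump ever occurs with probability at most $(T/H)\theta/B\le1/2$. Given that it has not occurred, the sign in a block is independent of the past. Lemma~\ref{lem:hard} gives regret $\Omega(\lfloor T/H\rfloor\sqrt H)=\Omega(T^{2/3})$.\hfill$\square$

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $\pi$ maximize $\ln\det(I+H\Sigma_\pi)$. A maximizer exists by weak compactness. Put $A=(\Sigma_\pi+I/H)^{-1}$ and $g=\tr(A\Sigma_\pi)$. The first-order condition says that $\ip{\varphi(x)}{A\varphi(x)}\le g$ for all $x$, with equality $\pi$-almost surely. The maximum is at least $2\gamma_H$, and $\ln(1+s)\le\frac s{1+s}(1+\ln(1+H))$ for $0\le s\le H$. Together with Claim~\ref{clm:dim}, this gives
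\[
\frac{2\gamma_H}{1+\ln(1+H)}\le g\le5\gamma_H .
\]
If $g<4$, take $h=h_0/\sqrt H$. Otherwise take $h=A\varphi(z)/\sqrt{gH}$ with $z\sim\pi$, and $a=\sqrt{g/H}$. From $A\preceq HI$ we get $\|h\|_\Hk\le1$. By Cauchy--Schwarz, $\|h\|_\infty\le a=h(z)$. From $A\Sigma_\pi A\preceq A$ we get both $\E h(x)^2\le1/H$ and $\int h^2d\pi\le1/H$. The latter implies $\min h\le H^{-1/2}\le a/2$. So $h$ is $(H,a)$-hard.

For the regret, $\E\max f\ge c_1\beta a/2$. Let $Q$ be the joint law of $f$ and the history when the observations are pure noise. Under $Q$ the queries are independent of $f$, so $\sum_tf(x_t)$ has mean zero. The divergence $\mathrm{KL}(Q\|P)$ to the true law $P$ is $\sum_t\E_Qf(x_t)^2/(2R^2)\le\beta^2/(2R^2)$. By Pinsker's inequality, $\E_P\sum_tf(x_t)\le2\beta aH\cdot\beta/(2R)\le c_1\beta aH/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inst}}
By (i) and the implicit function theorem, $z$ is $C^1$, with $\partial_vz=-(\nabla_x^2\Gamma)^{-1}\partial_v\nabla_x\Gamma$. Shrink the ball so that $|\partial_vz|\ge c$ and $\nabla z$ is bounded and uniformly continuous on it. Let $O$ be the concentric ball of half the radius.

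Put $H=\lceil T^{2/3}\rceil$ and $\delta=\sqrt{H/T}$. Cut the second half of the horizon into $\Omega(T/H)$ intervals $\{s+1,\dots,s+2H\}$. For each of them, $w_0:=W_{s/T}$ lies in $O$ with probability at least $c$. Condition on all events up to round $s$, with $w_0\in O$, and let $v$ be the direction in (ii). It suffices to show that the interval has expected regret at least $cH\delta^2$, since $T\delta^2=H$.

Let $\omega=(W_{t/T})$ be the path on the interval, and let $\omega'_t=\omega_t+\delta\min\{1,(t-s)/H\}\,v$. This shifts $H$ Gaussian increments of variance $1/T$ by $\delta/H$ each. So the law of $\omega'$ has a density $\Lambda$ with respect to the law of $\omega$, and $\E\Lambda^2=\exp(\delta^2T/H)=e$. Let $\rho(\omega)$ be the expected regret on the interval given the path.

By Doob's inequality, $\max_t|\omega_t-w_0|\le C\delta$ with probability at least $1/2$. Fix such a path and take $T$ large. Then
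\begin{align}
|z(\omega'_t)-z(\omega_t)|&\ge c\delta&&\text{for }t>s+H,\label{eq:sep}\\
|\Gamma(x,\omega'_t)-\Gamma(x,\omega_t)|&\le C\delta\big(|x-z(\omega_t)|+\delta\big)&&\text{for all }t,x.\label{eq:close}
\end{align}
Here~\eqref{eq:close} holds because $\partial_v\Gamma$ is locally Lipschitz and vanishes at $(z(w_0),w_0)$, and $|z(\omega_t)-z(w_0)|\le C\delta$.

By (i) and~\eqref{eq:sep}, the regrets of any query sequence under $\omega$ and under $\omega'$ add up to at least $cH\delta^2$. By (i) and~\eqref{eq:close}, the divergence from the history under $\omega$ to the history under $\omega'$ is at most $C\delta^2(\rho(\omega)+H\delta^2)$. If $\rho(\omega)\le H\delta^2$, this is $O(H\delta^4)=O(1)$. The Bretagnolle--Huber inequality $P(\mathcal A)+P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ then gives $\rho(\omega)+\rho(\omega')\ge cH\delta^2$. In either case, $\max\{\rho(\omega),\rho(\omega')\}\ge c_2H\delta^2$ for a constant $c_2>0$.

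Let $p$ be the probability that $\rho(\omega)\ge c_2H\delta^2$. By Cauchy--Schwarz, the same event for $\omega'$ has probability at most $\sqrt{ep}$. Hence $p+\sqrt{ep}\ge1/2$, so $p\ge1/16$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ts}}
We apply the idea of Lemma~\ref{lem:lag} to the posterior mean. The maximum is replaced by a smoothed version whose curvature detects learning.

Fix a basis of $E$, let $\phi:\X\to\mathbb R^D$ be the corresponding feature map, and let $\mathcal K$ be the convex hull of $\phi(\X)$. Each $h\in E$ extends linearly to $\mathcal K$ with the same maximum and minimum. For $\theta>0$ define
\[
\Psi_\theta(h)=\frac\theta D\ln\int_{\mathcal K}e^{Dh(u)/\theta}\,du ,
\]
where $du$ is Lebesgue measure on the affine hull of $\mathcal K$. Up to scaling, this is the conjugate of the entropic barrier~\cite{bubeck}. It is convex and $1$-Lipschitz in the sup norm. Let $\chi(a)=\ln\frac{3+\cosh a}4$. This function is convex, increasing on $[0,\infty)$, and at least $a^2/16$ on $[0,1]$.

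\begin{claim}\label{clm:curv}
Let $m,\xi\in E$ and $Y=\{x:\max m-m(x)\le\theta\}$. Then
\[
\Psi_\theta(m+\xi)+\Psi_\theta(m-\xi)-2\Psi_\theta(m)\ge\frac\theta D\,\chi\Big(\frac{\osc_Y\xi}{4\theta}\Big).
\]
\end{claim}

Let $m_t=\E[F_t\mid\F_{t-1}]$ and $m_t^+=\E[F_t\mid\F_t]$. Let $\mathcal Q$ be the set of powers of two in $(\frac1{4T},2]$, and let $N=|\mathcal Q|\le C\ln T$. Define
\begin{align*}
I_t&=\sum_{\theta\in\mathcal Q}\E\big[\Psi_{10\theta}(m_t^+)-\Psi_{10\theta}(m_t)\mid\F_{t-1}\big],\\
r_t&=\E[\max F_t-F_t(x_t)\mid\F_{t-1}],\qquad \rho_t=\E[\zeta_t\mid\F_{t-1}]+T^{-2}.
\end{align*}
Each term of $I_t$ is nonnegative by Jensen's inequality.

\begin{lemma}\label{lem:ts}
$r_t\le32\sqrt{ND\rho_t}+CND\,I_t^{1/3}$.
\end{lemma}

The history $\F_t$ is determined by $f_1,\dots,f_t$ and by variables independent of the environment. Hence
\[
m_{t+1}-m_t^+=\E\big[\E[F_{t+1}\mid\G_t]-F_t\,\big|\,\F_t\big],
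\]
and so $\sum_{t<T}\E\|m_{t+1}-m_t^+\|_\infty\le V'$. Each potential is $1$-Lipschitz, so telescoping gives $\sum_t\E I_t\le N(2+V')$. Also $\E\rho_t\le2T^{-2}$. By Lemma~\ref{lem:ts} and H\"older's inequality,
\[
\sum_t\E r_t\le C\sqrt{ND}+CN^{4/3}D(2+V')^{1/3}T^{2/3}.
\]
Returning to the original units proves the theorem.\hfill$\square$

\begin{proof}[Proof of Lemma~\ref{lem:ts}]
Condition on $\F_{t-1}$ and drop the index $t$. Let $\pi$ be the common law of $x^*$ and the query, and let $\Delta=\max m-m$. Then $r=\E\max F-\ip\pi m\ge\ip\pi\Delta$. We may assume that $r\ge32\sqrt{ND\rho}$, and in particular that $r\ge1/T$.

\emph{Step 1: choose a scale.} The set $S_0=\{\Delta\le2r\}$ has $\pi(S_0)\ge1/2$. Let $\pi_0=\pi(\cdot\mid S_0)$, and write $\tilde h=h-\ip{\pi_0}h$. Define
\[
v(z)=\E[\max\tilde F\mid x^*=z]-\tilde m(z).
\]
Then $\ip\pi v=r$. Since $\max\tilde F\in[0,2]$, we have $\Delta-2r\le v\le4$. The values of $v$ above $r/2$ contribute at least $r/2$ to its mean. So there is $\theta\in\mathcal Q$ with $\theta>r/4$ such that $S=\{\theta<v\le2\theta\}$ and $q=\pi(S)$ satisfy
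\begin{equation}\label{eq:scale}
q\theta\ge\frac r{4N},\qquad\text{and hence}\qquad q\theta^2\ge\frac{r^2}{16N}\ge64D\rho .
\end{equation}
Both $S$ and $S_0$ lie in $Y=\{\Delta\le10\theta\}$. Put $\pi_S=\pi(\cdot\mid S)$ and $\nu=(\pi_S+\pi_0)/2$. Then $\pi\ge(q/2)\nu$.

\emph{Step 2: the posterior is uncertain at this scale.} We have $\max F-F(x^*)\le2\zeta$. Also $q\theta\ge4\rho$, by~\eqref{eq:scale} and $\theta\le2$. Therefore
\[
\E\big[\mathbf 1\{x^*\in S\}(\tilde F-\tilde m)(x^*)\big]\ge q\theta-2\rho\ge q\theta/2 .
\]
We now use a Cauchy--Schwarz step in the manner of~\cite{russo}. Expand $\tilde F-\tilde m=\sum_ia_ie_i$ in an orthonormal basis of $\{\tilde h:h\in E\}\subset L^2(\pi_S)$, which has at most $D$ elements. Then $\E\sum_ia_i^2=\int\Var\tilde F(z)\,\pi_S(dz)=:\sigma^2$, and $\E[\mathbf 1\{x^*\in S\}\sum_ie_i(x^*)^2]\le qD$. So the left side above is at most $\sigma\sqrt{qD}$, which gives $\sigma^2\ge q\theta^2/(4D)$.

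Let $G(x)=\osc_Y\Cov(F(x),F(\cdot))$. For $z\in Y$,
\[
\Var\tilde F(z)=\Cov(F(z),\tilde F(z))-\int\Cov(F(x),\tilde F(z))\,\pi_0(dx)\le G(z)+\ip{\pi_0}G .
\]
Integrating against $\pi_S$ yields $\ip\nu G\ge q\theta^2/(8D)$.

\emph{Step 3: the observation raises the potential.} Suppose that the query is $x$, and let $\xi_x=\frac12\E[\bar y\,(F-m)\mid x]\in E$. The query is independent of the environment, so~\eqref{eq:clip} gives $\|2\xi_x-\Cov(F(x),F(\cdot))\|_\infty\le2\rho$. With~\eqref{eq:scale},
\begin{equation}\label{eq:osc}
\int\osc_Y\xi_x\,\nu(dx)\ge\tfrac12\ip\nu G-2\rho\ge\frac{q\theta^2}{32D}.
\end{equation}
The function $\Theta(\xi)=\Psi_{10\theta}(m+\xi)-\Psi_{10\theta}(m)$ is convex and vanishes at $0$. So Jensen's inequality applies to it with weights of total mass at most one. Use the two weights $(1\pm\bar y)/2$, which sum to one. Since $\E[m^+-m\mid x]=0$ and $\bar y$ is observed,
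\[
\E[\Theta(m^+-m)\mid x]\ge\sum_\pm\Theta\Big(\E\Big[\frac{1\pm\bar y}2(m^+-m)\,\Big|\,x\Big]\Big)=\Theta(\xi_x)+\Theta(-\xi_x).
\]
Now apply Claim~\ref{clm:curv}, the bound $\pi\ge(q/2)\nu$, the convexity of $\chi$, and~\eqref{eq:osc}:
\[
I_t\ge\frac q2\cdot\frac{10\theta}D\,\chi\Big(\frac{q\theta}{1280D}\Big)\ge c\Big(\frac{q\theta}D\Big)^3\ge c\Big(\frac r{ND}\Big)^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:curv}]
Put $\tau=\theta/D$, and let $\mu$ be the probability measure on $\mathcal K$ with density proportional to $e^{m/\tau}$. The left side equals $\tau\ln\E\cosh((\xi(u)-\xi(u'))/\tau)$, with $u,u'$ independent draws from $\mu$.

For $z\in Y$ let $T_zu=(1-s)u+s\phi(z)$, where $s=1/(2D)$. This map sends $\mathcal K$ into itself and has Jacobian at least $(1-s)^D\ge1/2$. It lowers $m$ by at most $s\theta=\tau/2$. Changing variables, we get for every $h\ge0$ that
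\[
\E h(T_zu)\le2\sqrt e\,\E h(u)\le4\,\E h(u).
\]
Fix $u'$ and take $h(u)=\cosh((\xi(u)-\xi(u'))/\tau)-1$. Choose $z,z'\in Y$ with $\xi(z)-\xi(z')=\osc_Y\xi$. Then $\xi(T_zu)-\xi(T_{z'}u)=s\osc_Y\xi$ for every $u$. Since $\cosh$ is even and convex,
\[
\cosh\Big(\frac{\osc_Y\xi}{4\theta}\Big)-1\le\tfrac12\E\big[h(T_zu)+h(T_{z'}u)\big]\le4\,\E h(u).
\]
Averaging over $u'$ proves the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
Taking $H=\lceil(T/(1+V))^{2/3}\rceil$ gives $U_T(V)=\widetilde O((1+V)^{1/3}T^{2/3})$ whenever $V=\widetilde O(T)$, which holds here. It remains to check the approximation hypotheses.

With length scale $l$, the SE kernel is $\sum_{\mathbf j}e_{\mathbf j}(x)e_{\mathbf j}(x')$ over multi-indices $\mathbf j$, where
\[
e_{\mathbf j}(x)=e^{-|x|^2/(2l^2)}\,x^{\mathbf j}\big/\big(l^{|\mathbf j|}\sqrt{\mathbf j!}\big).
\]
On a compact domain $\sum_{\mathbf j}2^{|\mathbf j|}\|e_{\mathbf j}\|_\infty<\infty$. So for some $n=O(\ln T)$ we have $\sum_{|\mathbf j|>n}\|e_{\mathbf j}\|_\infty\le T^{-3}$. Let $E$ be the span of the terms with $|\mathbf j|\le n$, whose number is $D=O((\ln T)^d)$.

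If $\|f_t\|_\Hk\le B$, then $f_t$ has a coefficient sequence of $\ell_2$ norm at most $B$. Its truncation is a valid $F_t$ for Theorem~\ref{thm:ts}. In (E4), we may realize $f_t$ with coefficients that are independent standard normal at each time, and let $\G_t$ be generated by the coefficients up to time $t$. Let $F_t$ be the truncation if all retained coefficients are at most $4\sqrt{\ln T}$ in absolute value, and $0$ otherwise. The second case has probability at most $2DT^{-8}$. By Cauchy--Schwarz, for large $T$ the hypotheses of Theorems~\ref{thm:up} and~\ref{thm:ts} hold with $B=4\sqrt{D\ln T}$.\hfill$\square$

\section{Conclusion}
The regret of time-varying Bayesian optimization is governed by the predictable part of the drift. Up to logarithms, the whole martingale part costs no more than one unit of variation budget. This places the frequentist and Bayesian models under one theorem and gives the optimal rate for diffusion-driven environments. Two questions remain open here. For Mat\'ern kernels, we have not determined the minimax rate when $V_T\ll1$ or when the predictable variation is measured in the RKHS norm. For Thompson sampling, we do not know the best dependence on $D$.

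\end{document}
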